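# Alternating Minimax Problems with Few Quasiconvex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players alternately choose real vectors for $T$ rounds, one minimizing and the other maximizing the least of $k$ objectives. The maximizer's moves are unconstrained, a linear constraint on them counting as one more objective. For jointly quasiconvex lower-semicontinuous objectives, we show that one maximization yields the minimum of at most $2^{2^k}$ quasiconvex functions, whatever the dimensions. For polyhedral convex objectives with rational data of length $L$, the problem is solved in time $f(k,T)L^c$, with $c$ an absolute constant and no bound on the number of variables of either player. The function $f$ is a tower of height $2T$, and under the Exponential Time Hypothesis this height is optimal for every $T$. When $T$ is unbounded there is a sharp threshold: the polyhedral problem is polynomial for $k\le 3$, and for $k=4$ it is as hard as the whole first-order theory of real addition. We also prove that this theory is fixed-parameter tractable in the number of disjunctions and quantifier alternations of a sentence in prenex negation normal form.

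**Key words:** Multiple-objective problems; Quasiconvex minimax; Quantifier elimination; Fixed-parameter tractability

## 1. Introduction

Given functions $F_1,\dots,F_k$ of the real vectors $y_0,x_1,y_1,\dots,x_T,y_T$, consider the *$T$-round problem*

$$\inf_{y_0}\ \sup_{x_1}\ \inf_{y_1}\ \cdots\ \sup_{x_T}\ \inf_{y_T}\ \min_{1\le i\le k}F_i(y_0,x_1,\dots,x_T,y_T).\tag{1.1}$$

Each vector ranges over a whole Euclidean space. The $F_i$ take values in $[-\infty,+\infty]$ and are quasiconvex in all the variables jointly. Convex constraints to be met by the minimizer can be built into the $F_i$, whereas each linear constraint on the maximizer takes one additional objective (Remark 4).

Convexity is lost after a single round. Let $x\in\mathbb R$, $y\in[0,1]$, and let $F_1,\dots,F_4$ be the distances from $x$ to the intervals $]-\infty,0]$, $[y,y+1]$, $[1-y,2-y]$ and $[2,+\infty[$. These functions are convex in $(x,y)$, but

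$$\sup_x\min_iF_i(x,y)=\tfrac12\min\{y,1-y\},$$

and the worst $x$ moves with $y$.

For a single maximization, Carrizosa and Plastria [5, Proposition 19] found that the number of objectives matters more than the dimension. If $k$ quasiconvex functions on a polytope are, with at most one exception, upper-semicontinuous, then every point is dominated by a point in a face of dimension at most $k-1$. For $k=1$ this dominator is finite, and can be inserted in an outer minimization as a list of scenarios. For $k\ge2$ it is a continuum, and says little about the function that the preceding player has to minimize. Our aim is to determine how far the number of objectives controls the whole of (1.1).

When the epigraphs of the $F_i$ are polyhedra, the statement that (1.1) has value at most $z$ takes the form

$$\exists y_0\,\forall x_1\,\exists y_1\cdots\forall x_T\,\exists y_T:\quad\bigvee_{i=1}^k\ \bigl[A_i(z,y_0,x_1,\dots,y_T)\le b_i\bigr],\tag{1.2}$$

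each bracket being a finite system of linear inequalities. We call (1.2), with any vector $z$ of free variables, a *$(k,T)$-formula*, and a *$(k,T)$-sentence* if $z$ is absent. In algorithmic statements the data are rational and $L$ is their binary length.

Such sentences belong to the first-order theory of real addition, which needs exponential time, [2, 7]. With a fixed number of alternations its fragments are complete for the levels of the polynomial hierarchy, [18]. With a fixed number of variables, quantifier elimination is polynomial, with a degree that grows with that number, [21].

In robust optimization, one-round problems arise under the name of finite adaptability. They are NP-hard for two alternatives if the maximizer ranges over an arbitrary polytope, [3], and polynomial if the number of alternatives and all dimensions are fixed, [4]. The work closest to ours is [13], where one round with $k\le3$ alternatives, over a polytope with boundedly many vertices, is reduced to boundedly many linear programs. Here the number of rounds and the dimensions of all moves are arbitrary.

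Write $\exp_0(t)=t$ and $\exp_{j+1}(t)=2^{\exp_j(t)}$. The main results are the following.

1. For lower-semicontinuous quasiconvex $F_i$, the function $\sup_x\min_iF_i(x,y)$ is obtained, by finite minima and maxima, from constants and from the values of $2^k-1$ quasiconvex *minimization* problems (Proposition 12).
2. For an absolute constant $c$, $(k,T)$-sentences are decided in time $\exp_{2T}(ck)L^c$ (Proposition 14). Under the Exponential Time Hypothesis, time $\exp_{2T}(k/4)L^{O(1)}$ is impossible for each fixed $T\ge1$ (Proposition 17).
3. For unbounded $T$, $(k,T)$-sentences are decided in polynomial time if $k\le3$ (Proposition 6). For each $k\ge4$ they are polynomially equivalent to the full theory of real addition, and so admit no polynomial algorithm (Proposition 18).
4. Prenex sentences built with $\wedge,\vee$ from strict and non-strict linear inequalities, with $s$ disjunctions and $T$ universal blocks, are decided in time $\Gamma(s,T)L^c$, with $\Gamma$ computable (Proposition 15).

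For contrast, over the integers $\exists\forall\exists$ sentences are NP-hard even with a bounded number of variables and inequalities, [14].

Section 2 restates a move of the maximizer as a covering condition and bounds its effective dimension. Section 3 treats one-dimensional moves, for which the number of convex pieces is found exactly. Section 4 contains the minimax formula, the algorithms and the lower bounds for general moves. Section 5 applies the results to multi-period location under uncertainty.

## 2. Coverings

Let $[k]=\{1,\dots,k\}$. For $C\subset\mathbb R^n\times\mathbb R^m$, with $n\ge1$, put

$$C(y)=\{x:(x,y)\in C\},\qquad \pi C=\{y:C(y)\ne\emptyset\}.$$

Given sets $C_1,\dots,C_k$ and a nonempty $I\subset[k]$, write $C_I=\bigcap_{i\in I}C_i$. The *nerve* of these sets is the family of all nonempty $I$ with $C_I\neq\emptyset$.

DEFINITION 1. *The covered set of $C_1,\dots,C_k\subset\mathbb R^n\times\mathbb R^m$ is*

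$$Z[C_1,\dots,C_k]=\{y\in\mathbb R^m: C_1(y)\cup\dots\cup C_k(y)=\mathbb R^n\}.$$

An existential quantifier over $x$ turns $\bigcup_iC_i$ into $\bigcup_i\pi C_i$, and a universal one turns it into $Z[C_1,\dots,C_k]$. Only the second operation needs study.

Polyhedra are closed. A *mixed polyhedron* is the solution set of finitely many strict or non-strict linear inequalities. By Fourier–Motzkin elimination both classes are stable under projection, but our algorithms never carry out this elimination. They work with *descriptions*, that is, linear systems with auxiliary variables whose solution set projects onto the set in question. A projection is described by declaring more variables auxiliary. An intersection is described by joining descriptions with disjoint auxiliary variables.

Call $C\subset\mathbb R^n\times\mathbb R^m$ *admissible* if it is nonempty and is either closed and convex or a mixed polyhedron. Denoting recession cones by $\operatorname{rec}$, define

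$$R(C)=\{r:(r,0)\in\operatorname{rec}\operatorname{cl}C\},\qquad V(C)=R(C)\cap-R(C).$$

For the basic facts on recession cones and on linear programming, see [16, Section 8] and [17].

LEMMA 2. *One has:*

1. *If $C$ is admissible and $y\in\pi C$, then $\operatorname{cl}(C(y))=(\operatorname{cl}C)(y)$. This set has recession cone $R(C)$, and $C(y)+R(C)=C(y)$.*
2. *From a description of a mixed polyhedron $C$, one can decide in polynomial time whether $C$ is empty. If it is not, one can also compute descriptions of $\operatorname{cl}C$ and $R(C)$, and a basis of $V(C)$.*

*Proof.* For closed $C$, Part 1 follows from [16, Theorem 8.3]. The solutions of a feasible mixed system are dense in those of its non-strict relaxation, and are preserved by adding solutions of the homogeneous relaxation. This gives Part 1 for mixed polyhedra.

Feasibility of a mixed system is decided by linear programming. Projections of polyhedra are closed, so the relaxed description describes $\operatorname{cl}C$. For nonempty polyhedra, projection commutes with taking recession cones, so setting $y$ and the right-hand sides to zero describes $R(C)$. This also exhibits $V(C)$ as the projection of an explicit polyhedral cone. Being a subspace, $V(C)$ is the projection of the linear hull of that cone, which is found by linear programming. □

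The next lemma adapts to coverings the separation argument of [5, Proposition 19].

LEMMA 3. *Let $C_1,\dots,C_k$ be admissible. Put*

$$J=\{i:\operatorname{codim}V(C_i)\le k-1\},\qquad V=\bigcap_{i\in J}V(C_i),$$

*with $V=\mathbb R^n$ if $J$ is empty. There is a coordinate subspace $X$ with $X+V=\mathbb R^n$ and $1\le\dim X\le k^2$. For any such $X$,*

$$y\in Z[C_1,\dots,C_k]\iff X\subset\bigcup_{i\in J}C_i(y).$$

*Proof.* The subspace $X$ exists because $\operatorname{codim}V\le k(k-1)$. Since $C_i(y)+V=C_i(y)$ for $i\in J$, these sections cover $\mathbb R^n$ as soon as they cover $X$.

Conversely, let $y$ be in the covered set, and take a minimal subfamily of sections covering $\mathbb R^n$. Each member $C_i(y)$ has a point $x$ belonging to no other member. For every other member there is a hyperplane through $x$ that misses it, obtained from strict separation or from a violated inequality. These hyperplanes meet in a flat of codimension at most $k-1$, which must lie in $C_i(y)$. By Lemma 2 its direction space is contained in $V(C_i)$. Hence $i\in J$. □

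REMARK 4. Let $S=\{x:\langle a_j,x\rangle\le\beta_j,\ j\in[e]\}$ have nonempty interior, with all $a_j\ne0$. Finitely many closed sets cover $S$ iff they cover its interior. This happens iff, together with the $e$ halfspaces $\langle a_j,x\rangle\ge\beta_j$, they cover $\mathbb R^n$. For lower-semicontinuous objectives, maximizing over $S$ therefore amounts to adding $e$ objectives, each equal to $-\infty$ on one of these halfspaces and to $+\infty$ elsewhere.

Note also that all sets met while eliminating the quantifiers of (1.2) are finite unions of polyhedra, by Proposition 5 below. They are thus closed, and the finite infima in the polyhedral case of (1.1) are attained. This justifies the passage from (1.1) to (1.2). Indicator functions give the reverse passage.

## 3. Problems with one-dimensional moves

### 3.1. ELIMINATION OF ONE VARIABLE

Let $n=1$. An admissible set $C$ is called *full*, *left*, *right* or *bounded* according as $R(C)$ is $\mathbb R$, $]-\infty,0]$, $[0,+\infty[$ or $\{0\}$. Given $C_1,\dots,C_k$, a *chain* is a sequence $i_0,\dots,i_s$ of distinct indices such that $C_{i_0}$ is left, $C_{i_s}$ is right, and the sets in between are bounded. Put

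$$C^*=\operatorname{cl}C\cap(\mathbb R\times\pi C).$$

By Lemma 2, $C^*(y)=\operatorname{cl}(C(y))$ for all $y$.

Let $a(q)=\sum_{j=0}^q q!/(q-j)!$ be the number of sequences of distinct elements of $[q]$, the empty sequence included. Then $a(0)=1$ and $a(q+1)=(q+1)a(q)+1\ge2a(q)$. Define

$$g(k)=k\quad(k\le3),\qquad g(k)=a(k-2)\quad(k\ge4).$$

This function is increasing, and $g(k)>k$ for $k\ge4$.

Linking consecutive intervals, as we now do, is also the idea behind [13, Proposition 1.3].

PROPOSITION 5. *Let $C_1,\dots,C_k\subset\mathbb R\times\mathbb R^m$ be admissible. Their covered set equals*

$$\bigcup_{C_i\text{ full}}\pi C_i\ \cup\bigcup_{\text{chains}}\ \bigcap_{j=1}^s\Bigl[\pi(C^*_{i_{j-1}}\cap C_{i_j})\cup\pi(C_{i_{j-1}}\cap C^*_{i_j})\Bigr].\tag{3.3}$$

*If the $C_i$ are closed, each bracket reduces to $\pi(C_{i_{j-1}}\cap C_{i_j})$, and (3.3) is a union of at most $g(k)$ convex sets. If moreover $k\le3$ and some $C_i$ is not full, there are fewer than $k$ of them.*

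*Proof.* Two nonempty intervals have a connected union iff one meets the closure of the other. Hence, for $y$ in (3.3), some sections have a connected union that is unbounded in both directions, and $y$ is in the covered set.

Conversely, take a minimal subfamily of sections covering $\mathbb R$. If it has one member, the corresponding set is full. Otherwise choose in each member a point belonging to no other, and number the members so that these points satisfy $\xi_0<\dots<\xi_s$. Member $j$ lies strictly between $\xi_{j-1}$ and $\xi_{j+1}$, where $\xi_{-1}=-\infty$ and $\xi_{s+1}=+\infty$. So the indices form a chain. Only members $j-1$ and $j$ meet $[\xi_{j-1},\xi_j]$, hence their union is connected. This proves (3.3).

Let $k_F,k_L,k_R,k_B$ count the sets of the four types. In the closed case there are $k_F+k_Lk_R\,a(k_B)$ terms. If $k_Lk_R=0$, this is $k_F$. Otherwise, from $t\le2^{t-1}$ for positive integers $t$, and from $a(q+1)\ge2a(q)$,

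$$k_F+k_Lk_R\,a(k_B)\le k_F+a(k_B+k_L+k_R-2)\le a(k-2).$$

Since $a(k-2)=k-1$ for $k=2,3$, both counts follow. □

PROPOSITION 6. *For $k\le3$ and arbitrary $T$, a $(k,T)$-formula defines a union of at most $k$ polyhedra, whose descriptions can be computed in time polynomial in $L$. In particular, $(k,T)$-sentences with $k\le3$ are decided in polynomial time.*

*Proof.* Eliminate the variables one at a time, starting with the innermost and discarding empty pieces. An existential variable is declared auxiliary. For a universal variable, compute the types of the pieces by Lemma 2. If all are full, the variable is again declared auxiliary. If not, (3.3) lowers the number of pieces, and each new piece is described by at most four copies of old descriptions.

The last case occurs at most three times, so no description uses more than 64 copies of the input systems. At the end, a sentence is true iff some piece is nonempty. □

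### 3.2. FOUR OR MORE OBJECTIVES

We now show that every term counted by $g(k)$ can be put to use. Let $\Omega$ be the set of sequences of distinct elements of $[q]$. For $\omega\in\Omega$, let $|\omega|$ be its length, and let $\omega(i)$ be the position of $i$ when $i$ occurs in $\omega$.

LEMMA 7. *Let $\mu\in\mathbb R^\Omega$, $\mu\ge0$. Consider the following $q+2$ linear systems in $(x,\mu)$:*

- $x\le0$;
- $x\ge\sum_\omega|\omega|\mu_\omega$;
- *for each $i\in[q]$, the system*

$$\mu_\omega=0\ \text{ for all }\omega\not\ni i,\qquad\sum_{\omega\ni i}(\omega(i)-1)\mu_\omega\le x\le\sum_{\omega\ni i}\omega(i)\mu_\omega.$$

*Every real $x$ satisfies one of these systems iff $\mu$ has at most one nonzero component.*

*Proof.* If $\mu=0$, the first two systems suffice. If only $\mu_\omega$ is nonzero, the intervals associated with the elements of $\omega$ fill the gap $]0,|\omega|\mu_\omega[$.

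Conversely, suppose that the line is covered and that $\sigma=\sum_\omega\mu_\omega>0$. Let $J$ be the set of those $i$ occurring in every sequence of the support of $\mu$. The $i$-th interval is empty for $i\notin J$, and has length $\sigma$ for $i\in J$. The gap to be filled has length $\sum_\omega|\omega|\mu_\omega\ge|J|\sigma$. Equality must hold, so every sequence in the support is an ordering of $J$.

If $J$ is empty we are done. Otherwise the intervals tile $[0,|J|\sigma]$, and their right endpoints are $\sigma,2\sigma,\dots,|J|\sigma$ in some order. The convex combination

$$\sum_{\omega:\ \mu_\omega>0}\frac{\mu_\omega}{\sigma}\,(\omega(i))_{i\in J}$$

of permutations of $(1,\dots,|J|)$ is then itself such a permutation. All these vectors lie on one Euclidean sphere, so the combination has a single term. □

Let $D_j=\{z:A_jz\le b_j\}$, $j\in[N]$, be polyhedra, possibly unbounded or empty. Consider the following variant of the disjunctive formulation of [1]:

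$$z=\sum_jz_j,\quad\sum_j\lambda_j=1,\quad A_jz_j\le\lambda_jb_j,\quad0\le\lambda_j\le\mu_j,\quad\|z_j\|_\infty\le\mu_j.\tag{3.4}$$

Then $z\in\bigcup_jD_j$ iff (3.4) has a solution with at most one nonzero $\mu_j$. Indeed, in such a solution one index $j$ has $\lambda_j=1$ and $z_j=z$. Conversely, any $z\in D_j$ gives a solution of this kind.

PROPOSITION 8. *A subset of a Euclidean space is defined by a $(k,T)$-formula with real data and scalar $x_1,\dots,x_T$ iff it is a union of at most $g^T(k)$ polyhedra, where $g^T$ is the $T$-th iterate of $g$.*

*Proof.* Necessity follows from Proposition 5. Sufficiency is trivial for $k\le3$, so let $k\ge4$.

Consider first a union of $N\le g(k)$ polyhedra. Identify $[N]$ with a subset of $\Omega$, for $q=k-2$, and set the remaining components of $\mu$ to zero. Add (3.4) to each of the $k$ systems of Lemma 7. Quantifying $z_j,\lambda_j,\mu_j$ existentially, and then $x$ universally, gives a $(k,1)$-formula for the union.

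In particular, a union of $g^T(k)$ polyhedra is defined by a $(g^{T-1}(k),1)$-formula. Its quantifier-free part defines a union of $g^{T-1}(k)$ polyhedra, and induction on $T$ completes the proof. □

For $k=4$ and $T=1,2,3$, the number $g^T(k)$ equals $5$, $16$ and $236\,975\,164\,805$. In what follows logarithms are binary, and $\log^*N$ is the number of logarithms needed to bring $N$ down to at most $1$.

COROLLARY 9. *A disjunction of $N$ systems of non-strict linear inequalities can be converted in polynomial time into an equivalent $(4,T)$-formula with $T=O(\log^*N)$.*

*Proof.* While $N>4$, apply the construction above with the least $k\ge4$ such that $g(k)\ge N$, and repeat on the new quantifier-free part. One has $k<N$ and $k\le\log N+3$, so there are $O(\log^*N)$ steps. A step multiplies the total number of variables and inequalities by $O(N^2)$, for the current $N$. Its new coefficients are integers of absolute value at most $N$. The product of these factors is polynomial in the initial $N$. □

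## 4. Problems with multi-dimensional moves

### 4.1. A MINIMAX FORMULA

Applying Proposition 5 to each coordinate of a move would cost one exponential per coordinate. We show that two exponentials suffice for the whole move. The reason is that, once the recession cones are fixed, the nerve decides whether closed convex sets cover the space. Nerves have been used to certify coverage in sensor networks, [6], and the reduction of reverse convex problems to finitely many convex ones goes back to [19].

A subset $W$ of a cone $R$ will be called *acute in $R$* if every nonzero $r\in R$ satisfies $\langle w,r\rangle>0$ for some $w\in W$. For instance, $R$ is acute in itself.

Let $K$ be a family of nonempty subsets of $[k]$, and let sets $W_I\subset\mathbb R^n$, $I\in K$, be given. We call $K$ *forcing* if the following system, in the unknowns $u_i,p_I\in\mathbb R^n$, has no solution:

$$\langle u_i,p_I\rangle>0\quad(i\in I\in K),\qquad\langle u_i,w\rangle\ge0\quad(i\in I\in K,\ w\in W_I).\tag{4.5}$$

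LEMMA 10. *Let $D_1,\dots,D_k\subset\mathbb R^n$ be closed and convex. One has:*

1. *If $K$ is forcing, and $D_I\ne\emptyset$ and $W_I\subset\operatorname{rec}D_I$ for all $I\in K$, then the $D_i$ cover $\mathbb R^n$.*
2. *If the $D_i$ cover $\mathbb R^n$, $K$ is their nerve, and each $W_I$ is acute in $\operatorname{rec}D_I$, then $K$ is forcing.*

*Proof.* For Part 1, suppose that $x^*$ is not covered. For each nonempty $D_i$ choose $u_i$ with $\langle u_i,x-x^*\rangle>0$ on $D_i$. Then $\langle u_i,\cdot\rangle\ge0$ on $\operatorname{rec}D_i$. Any choice of $p_I\in D_I-x^*$ now solves (4.5), a contradiction.

For Part 2, we first claim that, for all large $\rho$,

$$I\in K,\ x\in D_I,\ \|x\|=\rho\ \Longrightarrow\ \langle w,x\rangle>0\text{ for some }w\in W_I.\tag{4.6}$$

Otherwise some $D_I$ contains points $x^\nu$ with $\|x^\nu\|\to\infty$ and $\langle w,x^\nu\rangle\le0$ for all $w\in W_I$. A limit point of $x^\nu/\|x^\nu\|$ is then a unit vector of $\operatorname{rec}D_I$ that contradicts acuteness. Fix such a $\rho$, and let $B$ be the closed ball of radius $\rho$ about the origin.

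Suppose that $(u_i),(p_I)$ solve (4.5). For $\varepsilon>0$ define

$$\theta_i(x)=\max\{0,\varepsilon-\operatorname{dist}(x,D_i)\},\qquad I(x)=\{i:\theta_i(x)>0\},\qquad u(x)=\sum_i\theta_i(x)u_i,$$

with $\theta_i=0$ if $D_i$ is empty. Each $I(x)$ is nonempty because the $D_i$ cover the space. Since $B$ is compact and the $D_i$ are closed, for small $\varepsilon$ one has $I(x)\in K$ for all $x\in B$. Then $\langle u(x),p_{I(x)}\rangle>0$, so $u$ does not vanish on $B$.

By Brouwer's theorem, the map $x\mapsto-\rho\,u(x)/\|u(x)\|$ has a fixed point $x_\varepsilon\in B$. It satisfies $\|x_\varepsilon\|=\rho$ and, by (4.5),

$$\langle w,x_\varepsilon\rangle\le0\quad\text{for all }w\in W_{I(x_\varepsilon)}.$$

Let $\varepsilon\to0$ along a sequence on which $I(x_\varepsilon)$ is a fixed set $I$ and $x_\varepsilon$ converges. The limit belongs to $D_I$ and violates (4.6). □

PROPOSITION 11. *Let $C_1,\dots,C_k\subset\mathbb R^n\times\mathbb R^m$ be nonempty, closed and convex. For each nonempty $I\subset[k]$, let $W_I$ be acute in $R_I=\bigcap_{i\in I}R(C_i)$. Then*

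$$Z[C_1,\dots,C_k]=\bigcup_{K\text{ forcing}}\ \bigcap_{I\in K}\pi C_I.\tag{4.7}$$

*In particular, the covered set is a union of at most $2^{2^k}$ convex sets, for all $n$ and $m$.*

*Proof.* Whenever $C_I(y)$ is nonempty, its recession cone is $R_I$. Apply Lemma 10 to $D_i=C_i(y)$. Part 1 gives the inclusion $\supset$. Part 2, with $K$ the nerve of the sections, gives $\subset$. □

PROPOSITION 12. *Let $F_1,\dots,F_k:\mathbb R^n\times\mathbb R^m\to[-\infty,+\infty]$ be quasiconvex and lower-semicontinuous. Define the quasiconvex functions*

$$v_I(y)=\inf_x\max_{i\in I}F_i(x,y),\qquad\emptyset\ne I\subset[k].$$

*There are constants $\alpha_K\in[-\infty,+\infty]$, indexed by the nonempty families $K$ of such sets $I$, for which*

$$\sup_x\min_iF_i(x,y)=\min_K\ \max\Bigl\{\alpha_K,\ \max_{I\in K}v_I(y)\Bigr\}\quad\text{for all }y.\tag{4.8}$$

*Proof.* For real $\alpha$, let $C_i^\alpha$ be the closed convex set $\{F_i\le\alpha\}$. Define $\alpha_K$ as the infimum of those $\alpha$ for which, at some $y'$, the sections $C_i^\alpha(y')$ cover $\mathbb R^n$ and have nerve $K$.

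Suppose that the left side of (4.8) is at most a real number $\beta$. Then the sets $C_i^\beta(y)$ cover $\mathbb R^n$. Taking their nerve as $K$ shows that the right side is at most $\beta$.

Suppose now that the right side is less than $\beta$. Then there are $K$, $y'$ and $\alpha<\beta$ such that the sets $C_i^\alpha(y')$ cover $\mathbb R^n$ with nerve $K$, and $C_I^\beta(y)\ne\emptyset$ for all $I\in K$. By Part 2 of Lemma 10, $K$ is forcing for $W_I=\operatorname{rec}C_I^\alpha(y')$. Moreover,

$$W_I\subset\operatorname{rec}C_I^\beta(y')=\operatorname{rec}C_I^\beta(y).$$

By Part 1, the sets $C_i^\beta(y)$ cover $\mathbb R^n$. Hence the left side is at most $\beta$. □

COROLLARY 13. *In (1.1), let the $F_i$ be quasiconvex and lower-semicontinuous, and restrict $y_1,\dots,y_T$ to nonempty compact convex sets. Then the function of $y_0$ to be minimized is the minimum of at most $\exp_{2T}(k)$ quasiconvex lower-semicontinuous functions.*

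*Proof.* Minimization over a compact convex set commutes with finite minima and preserves both properties. A maximization produces a lower-semicontinuous function, which (4.8) writes as a finite minimum of quasiconvex functions. These can be replaced by their lower-semicontinuous hulls, since taking hulls preserves quasiconvexity and commutes with finite minima. Induction on $T$ gives the result. □

### 4.2. ALGORITHMS

PROPOSITION 14. *There is an absolute constant $c$ with the following property. Given a $(k,T)$-formula of length $L$, with $T\ge1$, one can compute in time $\exp_{2T}(ck)L^c$ descriptions of at most $\exp_{2T}(k)$ polyhedra whose union is the set it defines. Within the same time one can decide a $(k,T)$-sentence, or compute the value of (1.1) when the epigraphs of the $F_i$ are rational polyhedra.*

*Proof.* Eliminate the blocks from the inside out, declaring existential blocks auxiliary. Suppose that a universal block is reached with at most $\kappa$ pieces, whose descriptions have length at most $\ell$. Proceed as follows.

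*Step 1.* Discard the empty pieces. Using Lemma 2, compute $J$ and $X$ as in Lemma 3. Keep the pieces indexed by $J$, and set to zero the coordinates of the block that do not belong to $X$. The covered set is unchanged, and the block now has dimension $d\le\kappa^2$.

*Step 2.* For each $I$ and each nonzero sign vector in $\{-,0,+\}^d$, look for a vector of $R_I$ with these signs. Since $R_I$ is a cone, this is a linear program with constraints $w_j\le-1$, $w_j=0$ or $w_j\ge1$. Let $W_I$ consist of one solution of each feasible program. Two vectors with the same nonzero sign vector have a positive scalar product, so $W_I$ is acute in $R_I$. Its elements have length $(\kappa\ell)^{O(1)}$.

*Step 3.* For each $K$, decide whether (4.5) is solvable. By [15], a system of $\eta$ polynomial inequalities of degree at most two, in $\nu$ real unknowns and with coefficients of length $\tau$, can be decided in time $(2\eta)^{O(\nu)}\tau^{O(1)}$. Here $\nu\le(\kappa+2^\kappa)\kappa^2$ and $\eta=2^{O(\kappa^2)}$.

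*Step 4.* Return the pieces in (4.7).

These steps take time $\exp_2(O(\kappa))\,\ell^{O(1)}$ and return at most $\exp_2(\kappa)$ pieces. Each is described by at most $\kappa2^\kappa$ copies of old descriptions. The vectors of Step 2 serve only to select the families $K$, and do not enter the new descriptions.

After $t$ universal blocks there are thus at most $\kappa_t=\exp_{2t}(k)$ pieces. Since $\kappa^22^\kappa\le\exp_2(\kappa)$, induction shows that each is described by at most $\kappa_t$ copies of the input systems, with variables renamed or set to zero. Its length is therefore $(\kappa_tL)^{O(1)}$, with an exponent independent of $t$. The total time is $\exp_2(O(\kappa_{T-1}))L^{O(1)}$, which is at most $\exp_{2T}(ck)L^c$ for a suitable $c$.

Finally, one linear program per piece decides a sentence, or finds the infimum of the values $z$ satisfying (1.2). □

With strict inequalities the nerve is no longer enough, since $]-\infty,0[$ and $[0,+\infty[$ cover the line without meeting. Tractability persists, with a larger dependence on the parameters.

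PROPOSITION 15. *Consider prenex formulas over the reals with $T$ universal blocks, whose quantifier-free part is built from strict and non-strict rational linear inequalities by any number of connectives $\wedge$ and by $s$ connectives $\vee$. There are a computable function $\Gamma$ and an absolute constant $c$ such that, in time $\Gamma(s,T)L^c$, one can compute descriptions of at most $\Gamma(s,T)$ mixed polyhedra whose union is the set defined. Sentences are decided within the same time.*

*Proof.* Distributing $\wedge$ over $\vee$ gives at most $2^s$ mixed polyhedra. Eliminate the blocks from the inside out. At a universal block with $\kappa$ pieces, Step 1 above still applies and leaves at most $\kappa^2$ variables. Eliminate these one at a time by (3.3), distributing intersections over the brackets and discarding empty pieces.

In each such elimination, both the number of new pieces and the number of old descriptions used in a new one are bounded by computable functions of the number of old pieces. So the number of pieces is bounded throughout in terms of $s$ and $T$. Each piece is described by a similarly bounded number of copies of the input systems, with variables renamed or set to zero and some inequalities relaxed. All the tests required are polynomial in the length of these descriptions, by Lemma 2. □

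Every formula of real addition can be put in this form. The disjunctions are counted after the negations have been absorbed into the inequalities.

### 4.3. LOWER BOUNDS

A *complementarity constraint* requires $\mu\ge0$, $\mu'\ge0$ and $\mu\mu'=0$ for two scalar variables.

LEMMA 16. *Let $b\ge1$. Each of the following is equivalent to a $(2b+2,1)$-formula, computable in time polynomial in the input and in $2^b$:*

1. *a system of non-strict linear inequalities with at most $2^b$ complementarity constraints;*
2. *a disjunction of at most $\exp_2(b)$ systems of non-strict linear inequalities.*

*Proof.* For Part 1, index the pairs $(\mu_\sigma,\mu'_\sigma)$ by $\sigma\in\{-1,1\}^b$, adding zero pairs if necessary. Introduce an existential variable $\rho\ge1$ with $0\le\mu_\sigma,\mu'_\sigma\le\rho$. For a universal $x\in\mathbb R^b$, take the $2b$ halfspaces $\pm x_j\ge\rho$ and the two sets

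$$P=\{x:\langle\sigma,x\rangle\le b\rho-\mu_\sigma\ \forall\sigma\},\qquad P'=\{x:\langle\sigma,x\rangle\le b\rho-\mu'_\sigma\ \forall\sigma\}.$$

By Remark 4, these $2b+2$ sets cover $\mathbb R^b$ iff $P\cup P'$ contains the cube $[-\rho,\rho]^b$. If it does, the vertex $\rho\sigma$ shows that $\mu_\sigma=0$ or $\mu'_\sigma=0$.

Conversely, assume complementarity, and suppose that a point $x$ of the cube lies outside $P\cup P'$. Then, for some $\sigma$ and $\tau$,

$$\langle\sigma,x\rangle>b\rho-\mu_\sigma,\qquad\langle\tau,x\rangle>b\rho-\mu'_\tau.$$

Hence $\mu_\sigma>0$ and $\mu'_\tau>0$, so $\sigma\ne\tau$ and $\langle\sigma+\tau,x\rangle\le(2b-2)\rho$. Adding the two displayed inequalities contradicts this. To finish, include the linear constraints not involving $x$ in every disjunct.

For Part 2, use (3.4) and label the systems by distinct binary words of length $2^b$, as in the logarithmic formulations of [20]. For each position, require complementarity between the sum of the $\mu_j$ whose word has a 0 there and the sum of those whose word has a 1. These constraints hold iff at most one $\mu_j$ is nonzero. Now apply Part 1. □

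The Exponential Time Hypothesis, [12], implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$. Our use of repeated logarithmic compression to bound a parameter dependence from below follows the strategy of [9].

PROPOSITION 17. *Let $T\ge1$ be fixed. One has:*

1. *For $k\ge8$, every union of at most $\exp_{2T}(k/4)$ polyhedra, and in particular every finite set of at most that size, is defined by a $(k,T)$-formula with real data.*
2. *Under the Exponential Time Hypothesis, no algorithm decides $(k,T)$-sentences, for all $k$, in time $\exp_{2T}(k/4)L^{O(1)}$.*

*Proof.* Put $h(k)=\exp_2(\lfloor k/2\rfloor-1)$. Applying Part 2 of Lemma 16 repeatedly to the quantifier-free part shows that every union of $h^T(k)$ polyhedra is defined by a $(k,T)$-formula. For $k\ge8$ one has $h(k)/4\ge\exp_2(k/4)$, and Part 1 follows by induction.

An instance of 3-SAT is a linear system with $\nu$ complementary pairs satisfying $\mu+\mu'=1$, and with one inequality per clause. By Lemma 16 it becomes a $(k_1,1)$-sentence with $k_1=2\lceil\log\nu\rceil+2$. Each application of Part 2 of that lemma adds a round, and replaces $k_t$ by $k_{t+1}=2\lceil\log\log k_t\rceil+2$.

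For large $\nu$ we thus obtain in polynomial time a $(k_T,T)$-sentence with $k_T\le3\lambda$, where $\lambda$ is defined by $\exp_{2T-1}(\lambda)=\nu$. Since $\exp_{2T-1}(3\lambda/4)=o(\nu)$, an algorithm as in Part 2 would solve 3-SAT in time $2^{o(\nu)}$. □

Let $\mathrm{AEXP}(\mathrm{poly})$ be the class of problems decided by alternating Turing machines in exponential time with polynomially many alternations. It contains NEXP. The theory of real addition belongs to it, [2, 8].

A *second-order Boolean sentence* consists of quantifiers over functions $A:\{0,1\}^j\to\{0,1\}$, followed by a Boolean formula in terms $A(a_0,\dots,a_{j-1})$. Functions with $j=0$ are ordinary variables, and the arguments $a_i$ are of this kind. Deciding these sentences is hard for $\mathrm{AEXP}(\mathrm{poly})$, [11].

PROPOSITION 18. *Let $k\ge4$ be fixed, and let $T$ be part of the input. One has:*

1. *Deciding $(k,T)$-sentences is complete for $\mathrm{AEXP}(\mathrm{poly})$ under polynomial reductions. It is therefore polynomially equivalent to the theory of real addition, and is not in P.*
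2. *Unless $\mathrm P=\mathrm{NP}$, there is no fixed $j$ such that $(k,T)$-sentences are decided in time $\exp_j(T)L^{O(1)}$.*

*Proof.* Disjuncts may be repeated, so it suffices to take $k=4$. By Lemma 16 and Corollary 9, 3-SAT reduces to $(4,T)$-sentences with $T=O(\log^*\nu)$. For fixed $j$ one has $\exp_j(O(\log^*\nu))=O(\nu)$, which gives Part 2.

In Part 1 only hardness has to be shown. Call a formula *positive* if it is built from non-strict linear inequalities with $\wedge,\vee,\exists,\forall$.

We first reduce positive sentences to $(4,T)$-sentences. Pass to prenex form, and give each subformula $\psi$ of the quantifier-free part a new innermost existential variable $e_\psi\ge0$. Impose:

- $\langle a,z\rangle-\beta\le e_\psi$, if $\psi$ is the inequality $\langle a,z\rangle\le\beta$;
- $e_{\psi'}\le e_\psi$ and $e_{\psi''}\le e_\psi$, if $\psi=\psi'\wedge\psi''$;
- $e_{\psi'}\le e_\psi+\mu$ and $e_{\psi''}\le e_\psi+\mu'$, with a new complementary pair, if $\psi=\psi'\vee\psi''$.

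Define the violation of an inequality as $\max\{0,\langle a,z\rangle-\beta\}$, and extend it by maxima at $\wedge$ and minima at $\vee$. The constraints force each $e_\psi$ to be at least the violation of $\psi$, and allow equality throughout. So the variable of the whole quantifier-free part can be zero iff that part is true. We require it to be zero, and apply Lemma 16 and Corollary 9.

It remains to express second-order Boolean sentences by short positive sentences. We use the recursive definitions of [7], arranged so as to avoid negation. Two occurrences of a formula $\varphi$ can be merged into one, because $\varphi(v')\wedge\varphi(v'')$ is equivalent to

$$\forall x\,\exists v\,\bigl[\bigl((x\le0\wedge v=v')\vee(x\ge0\wedge v=v'')\bigr)\wedge\varphi(v)\bigr].\tag{4.9}$$

Let $M_j=2^{2^j}$. Take $q=2p$ as $\mathrm{Mul}_0(p,q)$, take $u=0\vee u=1$ as $\mathrm{Int}_0(u)$, and take $u=t$ as $\mathrm{Dig}_0(u;t)$. Define

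$$\begin{aligned}
\mathrm{Mul}_{j+1}(p,q):&\ \ \exists r\,[\mathrm{Mul}_j(p,r)\wedge\mathrm{Mul}_j(r,q)],\\
\mathrm{Split}_j(u,u_0,u_1):&\ \ \exists q\,[u=u_0+q\wedge\mathrm{Mul}_j(u_1,q)\wedge\mathrm{Int}_j(u_0)\wedge\mathrm{Int}_j(u_1)],\\
\mathrm{Int}_{j+1}(u):&\ \ \exists u_0,u_1\ \mathrm{Split}_j(u,u_0,u_1),\\
\mathrm{Dig}_{j+1}(u,a_0,\dots,a_j;t):&\ \ \exists u_0,u_1,u'\,\bigl[\mathrm{Split}_j(u,u_0,u_1)\wedge\mathrm{Dig}_j(u',a_0,\dots,a_{j-1};t)\\
&\qquad\wedge\bigl((a_j=0\wedge u'=u_0)\vee(a_j=1\wedge u'=u_1)\bigr)\bigr].
\end{aligned}$$

Merge the two occurrences of $\mathrm{Mul}_j$ in the first line, and those of $\mathrm{Int}_j$ in the second, by (4.9). All these formulas are then positive, and have length polynomial in $j$. By induction:

- $\mathrm{Mul}_j(p,q)$ means $q=M_jp$;
- $\mathrm{Int}_j(u)$ means $u\in\{0,\dots,M_j-1\}$;
- for such $u$ and binary $a$, $\mathrm{Dig}_j(u,a;t)$ means that $t$ is the binary digit of $u$ in position $\sum_ia_i2^i$.

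Represent a function $A:\{0,1\}^j\to\{0,1\}$ by the integer $u<M_j$ whose digits are its values. Push the negations of the Boolean formula down to its terms. Replace $A(a)$ by $\mathrm{Dig}_j(u,a;1)$, and $\neg A(a)$ by $\mathrm{Dig}_j(u,a;0)$. Replace $\exists A\,\varphi$ by $\exists u\,[\mathrm{Int}_j(u)\wedge\varphi]$, and $\forall A\,\varphi$ by

$$\forall x\,\exists u,q\,\bigl[\mathrm{Int}_j(u)\wedge\mathrm{Mul}_j(1,q)\wedge(x\le0\vee x\ge q\vee u\le x\le u+1)\wedge\varphi\bigr].$$

The last replacement is correct because every $x$ admits some $u$, while each integer $u\in[0,M_j[$ is the only one admitted by $x=u+\frac12$. This completes the reduction. Finally, the class contains EXP, so a complete problem is not in P, by the time hierarchy theorem. □

REMARK 19. The threshold between three and four objectives, and the upper bound of height $2T$, are proved for non-strict inequalities. We do not claim that the function $\Gamma$ of Proposition 15 is optimal. Nor have we determined the best constant at the top of the tower, for which Propositions 14 and 17 leave the range from $1/4$ to $c$.

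## 5. Application: Multi-period location under uncertainty

A planner operates a distribution network during $T$ periods, starting with a decision $y_0$. In period $t$ the demands are affine functions of a vector $x_t$, which nature selects from a nonempty polyhedron

$$S_t=\{x_t:G_tx_t\le h_t\}.$$

Here $h_t$ may depend affinely on all earlier moves, so that opening a facility can alter the demand that follows. Having observed $x_t$, the planner takes a decision $y_t$. Its continuous components are flows, stocks and capacities, and its binary components open or close facilities.

All the moves together must satisfy a system of linear inequalities with fixed coefficients, and the worst-case value of a linear cost is to be minimized. Let $s$ be the total number of binary components, and $e$ the total number of inequalities defining $S_1,\dots,S_T$. Without bounds on $s$ and $e$, feasibility is $\Sigma_3^p$-hard already for one period, [10].

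PROPOSITION 20. *For rational data of length $L$, the infimum of the costs that the planner can guarantee is computable in time $\Gamma'(s+e,T)L^{c'}$, with $\Gamma'$ computable and $c'$ an absolute constant. No bound is required on the number of continuous decisions, on the number of constraints of the planner, or on the dimensions of the $x_t$.*

*Proof.* A cost $z$ can be guaranteed iff, under the prefix $\exists y_0\forall x_1\cdots\forall x_T\exists y_T$, one of the following holds:

- one of the $e$ inequalities of nature is violated;
- each binary component equals $0$ or $1$, the constraints of the planner hold, and the cost is at most $z$.

An inequality of $S_t$ involves no later move, so it may indeed be placed after all the quantifiers. This formula has $s+e$ disjunctions. By Proposition 15, the guaranteed costs form a union of at most $\Gamma(s+e,T)$ mixed polyhedra in $\mathbb R$. Discard the empty ones, and minimize $z$ over the closure of each of the others by linear programming. The least of these values is the required infimum. □
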